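# Individual Fairness with Linearly Many Queries: A Sharp Threshold for Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Yeom and Fredrikson make an arbitrary model on $\mathbb R^d$ individually fair by averaging it against Laplace or Gaussian noise. Their guarantee concerns an integral, and it becomes approximate when the integral is replaced by finitely many queries. We show that $O(d)$ queries suffice for the exact guarantee, simultaneously for all models and all pairs of inputs. First, every fair log-concave smoothing distribution, for any norm, can be replaced by an exactly fair rule with $O(d)$ queries and nearly the same noise. Second, for weighted $L^p$ metrics there is a sharp threshold: no rule with $d$ queries has bounded noise, while $(1+\gamma)d$ queries give noise of optimal order for every fixed $\gamma>0$. For $L^2$, the optimal constant is reached if and only if the number of queries grows faster than $d$, however slowly.

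## 1 Introduction

A model is *individually fair* [Dwork et al., 2012] if its output distribution is Lipschitz with respect to a similarity metric on individuals. Yeom and Fredrikson [2020, Theorems 3 and 5] proved that randomized smoothing imposes this property on any model, under any weighted $L^p$ metric. The smoothed model is a deterministic vector of probabilities, but each of its values depends on the original model at infinitely many points. With finitely many samples, their Theorem 8 gives fairness only up to an additive error, with a failure probability for each pair of individuals. Fixing the samples in advance does not help, since the resulting model can be discontinuous.

We ask how many queries the exact guarantee requires. Section 4 gives the obstructions. At least $d+1$ queries are necessary. No number of queries improves the noise of Gaussian smoothing by more than a constant factor, and this factor is $1+o(1)$ when $p\ge2$.

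Section 5 gives the construction. A random set of query points is well behaved near any fixed input except with probability $e^{-\Omega(d)}$. A union bound cannot extend this to all inputs, because even one ball of the relevant radius $\sqrt d$ contains $d^{\Omega(d)}$ well-separated points. We therefore allow bad inputs to exist. We prove that they form only small clusters, and we repair each cluster with one additional query.

Section 6 contains the main results. Theorem 8 turns every fair log-concave smoothing distribution, including all those of Yeom and Fredrikson, into an exactly fair rule with $O(d)$ queries. Theorem 9 shows that $(1+\gamma)d$ queries already give noise of optimal order, and that $\alpha d$ queries come within a factor $1+O(\sqrt{\log\alpha/\alpha})$ of Gaussian smoothing. These are bounds on queries to the model, not on running time.

## 2 Related Work

Cohen et al. [2019] analyzed Gaussian smoothing for adversarial robustness. Yang et al. [2020] and Blum et al. [2020] proved lower bounds on additive noise, and the order of magnitude in our Theorem 3 goes back to them. The closest work on derandomization is by Levine and Feizi [2021], who obtain an exact $L^1$ guarantee on quantized inputs. They note that the deterministic $L^2$ smoothing then available takes time exponential in the dimension.

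Geometrically, a rule with few queries is a Lipschitz partition of unity of small multiplicity. Interpolation on the classical Freudenthal–Kuhn triangulation uses $d+1$ queries. Its noise has optimal order for $p=1$, but it loses a factor of order $d^{\min(1-1/p,\,1/2)}$ for other $p$. Vander Woude et al. [2022] study related deterministic partitions. Random partitions attain the optimal Euclidean rate in expectation for each pair of points [Charikar et al., 1998; Kindler et al., 2008], and averaging them gives partitions of unity [Lee and Naor, 2005; Naor, 2021]. For coverings by translates of a convex body, the classical multiplicity bound is $O(d\log d)$ [Erdős and Rogers, 1962]. We know of no earlier rule that combines $O(d)$ queries with noise of optimal order for any $p>1$.

Our construction borrows several ideas. The coupling of samples at different inputs is the Poisson functional representation of Li and El Gamal [2018], and the weights are the sparsemax of Martins and Astudillo [2016]. The estimate at a single input resembles the embedding of $\ell_2^d$ into $\ell_1^{O(d)}$ [Figiel et al., 1977]. Extracting a binary tree from a large cluster is a device from percolation theory [Sznitman, 2012; Ráth, 2015].

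## 3 Background

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for its closed balls, $u_+=\max(u,0)$, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. A model is a Borel map $f:\mathbb R^d\to\mathcal Y$ with $\mathcal Y$ finite, and $\Delta(\mathcal Y)$ is the set of distributions on $\mathcal Y$. Every metric below is induced by a norm $D$.

**Definition 1 (Individual fairness).** A map $h:\mathbb R^d\to\Delta(\mathcal Y)$ is *individually fair* under $D$ if $\mathrm{TV}(h(x),h(y))\le D(x-y)$ for all $x,y$.

**Definition 2 (Smoothing rule).** A *rule* $K$ assigns to each $x$ a probability measure $K(x)$ on $\mathbb R^d$. The smoothed model $h_{f,K}(x)$ is the law of $f(Z)$ for $Z\sim K(x)$. The rule makes $n$ *queries* if each $K(x)$ is supported on at most $n$ points. It has *radius* $R$ if each $K(x)$ is supported in $B(x,R)$. It is *fair* under $D$ if $h_{f,K}$ is individually fair under $D$ for every $f$.

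Smoothing with a distribution $g$ is the rule in which $K(x)$ is the law of $x+T$ for $T\sim g$. We then write $h_{f,g}$, and we call $g$ fair if this rule is fair.

A rule is fair exactly when
$$\mathrm{TV}(K(x),K(y))\le D(x-y)\quad\text{for all }x,y.\tag{1}$$
Indeed, applying $f$ cannot increase total variation, and indicator functions give the converse. *Dilating* a rule by $\lambda$ replaces $K(x)$ with the image of $K(x/\lambda)$ under $z\mapsto\lambda z$. This multiplies the radius by $\lambda$ and divides the metric by $\lambda$.

Rescaling the coordinates turns a weighted $L^p$ metric with positive weights into the standard one. We use these coordinates, also when measuring the radius.

**Definition 3 (Minimal radius).** For $1\le p\le\infty$, let $R_p(d,n)$ be the infimum of the radii of $n$-query rules that are fair under $\|\cdot\|_p$. The value $n=\infty$ allows all rules. Our benchmark is
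$$R_p^G(d)=d^{\max(1/2,\,1-1/p)}/\sqrt{2\pi},$$
the root mean square length of the Gaussian noise of Yeom and Fredrikson.

We use two standard facts. For a Poisson process with finite intensity measure $\mu$,
$$\log\mathbb E\exp\sum_qF(q)=\int(e^F-1)\,d\mu.\tag{2}$$
Also, marginals and convolutions of log-concave densities are log-concave, and a real log-concave variable $Y$ with variance at most $\kappa^2$ satisfies [Lovász and Vempala, 2007]
$$\Pr[|Y-\mathbb EY|\ge u]\le e^{2-u/\kappa}.\tag{3}$$

## 4 Minimal Queries and Noise

The first obstruction is topological, and it applies even when the answers are combined nonlinearly.

**Theorem 1.** *Suppose that a post-processed model $h_f(x)$ depends only on the values of $f$ on a set $Q(x)\subseteq B(x,R)$ of at most $n$ points, chosen independently of $f$. Suppose that every $h_f$ is continuous and that there is no $x$ at which $h_f(x)$ is the same for all $f$. Then $n\ge d+1$. In particular, $R_p(d,n)=\infty$ for $n\le d$.*

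*Proof.* Let $U_z$ be the set of $x$ such that $h_f(x)\ne h_{f'}(x)$ for some $f,f'$ that differ only at $z$. This set is open, and $x\in U_z$ implies $z\in Q(x)$. Changing the values on $Q(x)$ one at a time shows that the sets $U_z$ cover $\mathbb R^d$.

Take a finite subcover of a cube of side greater than $2R$. None of its members meets two opposite faces. By Lebesgue's covering theorem [Hurewicz and Wallman, 1941], such a cover has a point that lies in $d+1$ members. ∎

We next bound the noise. The following lemma is essentially the one-dimensional argument of Blum et al. [2020].

**Lemma 2.** *If the law of $T$ is fair under $D$ and $|v|=1$, then $\operatorname{Var}\langle T,v\rangle\ge1/(12D(v)^2)$.*

*Proof.* Apply (1) to a half-space and a shift by $\lambda v$. This gives $\Pr[u<\langle T,v\rangle\le u+\lambda]\le\lambda D(v)$ for all $u$ and all $\lambda>0$. Thus $\langle T,v\rangle$ has a density bounded by $D(v)$. Among such densities, the uniform one on an interval of length $1/D(v)$ has the least variance. ∎

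**Theorem 3.** *For $p\le2$, $R_p(d,\infty)\ge\sqrt{\pi/6}\,R_p^G(d)$. For $p\ge2$, $R_p(d,\infty)\ge(1-o(1))R_p^G(d)$ as $d\to\infty$.*

*Proof.* Let $K$ be a fair rule of radius $R$. Draw $X$ uniformly from $[0,L]^d$ and $Z$ from $K(X)$. Comparing $K(X)$ with $K(X-v)$, and then $X-v$ with $X$, shows that the laws of $Z-X$ and $Z-X+v$ are within $\|v\|_p+\|v\|_1/L$ in total variation. Total variation is weakly lower semicontinuous. A subsequential limit as $L\to\infty$ therefore gives a fair noise $T$ with $|T|\le R$.

Lemma 2, applied to each coordinate, gives $R^2\ge d/12$. This proves the first claim.

Now let $p\ge2$, and suppose that $R\le\rho d^{1-1/p}$ for a fixed $\rho$ and infinitely many $d$. Multiply $T$ by $d^{1/p-1/2}$. Then $|T|\le\rho\sqrt d$, and for every $\sigma\in\{\pm1\}^d$ a shift by $\lambda\sigma/\sqrt d$ changes the law of $T$ by at most $\lambda$. Let $\psi$ clip its argument to $[-d^{1/4},d^{1/4}]$, and put
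$$Y=d^{-1/2}\sum_i\sigma_i\psi(T_i).$$
Fix $\lambda\in(0,1]$. Only $O(\sqrt d)$ coordinates satisfy $|T_i|>d^{1/4}-1$. The shift decreases no term of $Y$, so it increases $Y$ by at least a deterministic amount $\lambda'=(1-o(1))\lambda$. Hence $\Pr[|Y|<\lambda'/2]\le\lambda$ for every $\sigma$.

Choose $\sigma$ uniformly at random. Given $T$, the variable $Y$ is a Rademacher sum with variance at most $\rho^2$ and coefficients at most $d^{-1/4}$ in absolute value. The central limit theorem holds uniformly in the Lévy metric for such sums. Letting $d\to\infty$ gives $\Pr[\rho|\xi|<\lambda/2]\le\lambda$ for a standard normal $\xi$. Letting $\lambda\to0$ gives $\rho\ge1/\sqrt{2\pi}$. ∎

For $L^2$, a fixed linear budget cannot reach this constant.

**Theorem 4.** *For fixed $\alpha\ge1$ and $n\le\alpha d$,*
$$R_2(d,n)\ge\Big(1+\frac1{18\alpha^2}-o(1)\Big)R_2^G(d).$$

*Proof.* Let $K$ be a fair $n$-query rule of radius $R$, and put $\varphi_z(x)=K(x)(\{z\})$. These functions are Lipschitz. Only countably many are nonzero, because each nonzero one is positive at a rational point.

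At almost every $x$, all of them are differentiable and at most $n$ gradients are nonzero. By (1), $\sum_z|\langle\nabla\varphi_z(x),v\rangle|\le2|v|$. The left side is the support function of a zonotope in $B(0,2)$ with at most $\sum_{i\le d}\binom ni\le(e\alpha)^d$ vertices.

Put $\tau=\sqrt{1-(3\alpha)^{-2}}$. The cap $\{v_1\ge\tau\}$ of the unit sphere has normalized measure at most $(1-\tau^2)^{(d-1)/2}=(3\alpha)^{1-d}$. By a union bound over the vertices, the spherical average of the support function is at most $2\tau+o(1)$. The spherical average of $|v_1|$ is at least $\sqrt{2/(\pi d)}$, so
$$\sum_z|\nabla\varphi_z(x)|\le(\tau+o(1))\sqrt{2\pi d}.$$

Integration by parts gives
$$d\int\varphi_z=-\int\langle x-z,\nabla\varphi_z(x)\rangle\,dx\le R\int|\nabla\varphi_z|.$$
Sum over $z\in B(0,L)$, divide by the volume of this ball, and let $L\to\infty$. We obtain $d\le R(\tau+o(1))\sqrt{2\pi d}$. Finally, $1/\tau\ge1+1/(18\alpha^2)$. ∎

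## 5 Sparse Smoothing

Both upper bounds follow from one construction. A *random rule* is drawn once, independently of the model, and then held fixed.

**Theorem 5 (Sparse smoothing).** *There is a universal $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$, $\sqrt\varepsilon\le\gamma\le1$ and $d\ge d_0(\varepsilon)$. Let $T$ have density $g=g(0)e^{-V}$, where $V\ge0$ is $C^2$ and*
$$0\preceq\nabla^2V\preceq I,\qquad\operatorname{Cov}(T)\preceq\varepsilon^{-2}I.$$
*Let $H\in[d/2,2d]$ satisfy $\Pr[V(T)+\zeta>H]\le\varepsilon^3$, where $\zeta$ is an independent standard exponential variable. Put $\nu(v)=\mathbb E\langle\nabla V(T),v\rangle_+$.*

*Then there are random rules $K$ and $K'$, which at $x$ query only points $z$ with $V(z-x)\le H$, such that:*

*(a) Every realization of $K$ makes at most $200\,\varepsilon^{-2}\log(1/\varepsilon)\,d$ queries and satisfies*
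$$\mathrm{TV}(K(x),K(y))\le\nu(y-x)+5\varepsilon|y-x|\quad\text{for all }x,y.$$

*(b) For every fixed $f$ and $x$, we have $\mathrm{TV}(h_{f,K}(x),h_{f,g}(x))\le5\varepsilon$ with probability at least $1-2^{|\mathcal Y|+2}e^{-d}$.*

*(c) Every realization of $K'$ makes at most $(1+\gamma)d$ queries and satisfies*
$$\mathrm{TV}(K'(x),K'(y))\le\varepsilon^{-42/\gamma}|y-x|\quad\text{for all }x,y.$$

The rest of this section proves the theorem. Throughout, $\varepsilon$ is below a universal constant and $d$ is large in terms of $\varepsilon$. We set
$$\Lambda=\log(1/\varepsilon),\qquad N=18d\Lambda/\varepsilon^2,\qquad M=36\Lambda/\gamma,\qquad\eta=\varepsilon^3e^{-M}.$$

### 5.1 Random Sites

We first record some properties of $g$. Smoothness gives $V(t-v)\le V(t)-\langle\nabla V(t),v\rangle+|v|^2/2$. Integrating $e^{-V(t-v)}$, and separately taking $v=\nabla V(t)$, we get
$$\mathbb Ee^{\langle\nabla V(T),v\rangle}\le e^{|v|^2/2},\qquad|\nabla V|^2\le2V.\tag{4}$$
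Thus $\langle\nabla V(T),v\rangle$ has mean zero and variance at most $|v|^2$. It follows that $\nu(v)=\frac12\mathbb E|\langle\nabla V(T),v\rangle|$ is a seminorm with $\nu(v)\le|v|/2$.

We also have
$$\{V\le2d+1\}\subseteq B(0,d^2).\tag{5}$$
To see this, let $V(t)\le2d+1$ and let $w$ be the unit vector along $t-\mathbb ET$. The half-space $\{u:\langle u-\mathbb ET,w\rangle\ge-2/\varepsilon\}$ has mass at least $3/4$. Convexity gives $V((t+u)/2)\le V(u)+d+1$, so the image of this half-space under $u\mapsto(t+u)/2$ has mass at least $\frac34 2^{-d}e^{-d-1}$. By (3), that mass is at most $e^{3-\varepsilon|t-\mathbb ET|/2}$. Hence $|t-\mathbb ET|=O(d/\varepsilon)$. The same bound holds for $t=0$, and (5) follows.

Let $\mu$ be the measure $Ng(0)e^{-a}\,dz\,da$ on $\mathbb R^d\times(0,H]$. Draw a Poisson process with intensity $\mu$ on $[0,d^3)^d\times(0,H]$ and extend it periodically in $z$. We call its points $q=(z_q,a_q)$ *sites*. Over any region of diameter less than $d^3$, the sites form a Poisson process with intensity $\mu$.

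The *depth* of $q$ at $y$ is
$$s_q(y)=a_q-V(z_q-y),\qquad\text{so that}\qquad\partial_vs_q(y)=\langle\nabla V(z_q-y),v\rangle.$$
The site is *active* at $y$ if its depth is positive. For fixed $y$, in the coordinates $t=z-y$ and $s=a-V(t)$,
$$d\mu=Ng(t)e^{-s}\,\mathbf 1[0<s+V(t)\le H]\,dt\,ds.\tag{6}$$

Let $W(y)=\{q:s_q(y)>-1\}$. By (5), this set lies over $B(y,d^2)$. Integrating over $a$, and then applying (3) in the direction of $y-y'$, gives
$$\mu(W(y)\cap W(y'))\le eN\int\min\{g(z-y),g(z-y')\}\,dz\le e^3Ne^{-\varepsilon|y-y'|/2}.\tag{7}$$

Finally, a small random step rarely changes a positive depth by much. Suppose that $q$ is active at $y$ and that $y'$ is uniform in $B(y,\delta)$, with $\delta\le1$. By (4), $|\nabla s_q(y)|^2\le4d$. The change in depth therefore has $L^2$ norm at most $2\delta+\delta^2/2$, and
$$\Pr_{y'}\big[|s_q(y')-s_q(y)|\ge u\big]\le9\delta^2/u^2.\tag{8}$$

### 5.2 Bad Inputs

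Define
$$S(y)=\sum_qs_q(y)_+,\qquad A(y,v)=\sum_{q\text{ active at }y}(\partial_vs_q(y))_+.$$

**Definition 4 (Bad input).** A point $y$ is *bad* if at least one of the following holds:

- (B1) More than $10N$ sites are active at $y$.
- (B2) $A(y,v)>(\nu(v)+2\varepsilon)N$ for some unit vector $v$.
- (B3) $S(y)<(1-2\varepsilon)N$.
- (B4) For some $\theta\ge0$, more than $(1+\gamma/2)d$ sites have depth in $(\theta,\theta+\eta]$ at $y$.

We detect these conditions by sums over sites, whose exponential moments are given by (2).

**Definition 5 (Test).** A *test* consists of a scale $\delta\in(0,1]$ and a statistic
$$X(y,v)=\sum_qF(s_q(y),\partial_vs_q(y))-b(v),$$
where $F(s,\tau)=0$ for $s\le-1$, $F(s,\tau)\le(1+|\tau|)/\varepsilon$, and
$$\mathbb Ee^{X(y,v)}\le(\delta\varepsilon^7)^d\quad\text{for all }y\text{ and all }|v|\le1+\varepsilon^2.\tag{9}$$
The test *fires* at $y$ if, for some unit vector $v$, the average of $X$ over $B(y,\delta)\times B(v,\varepsilon^2)$ is nonnegative.

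**Lemma 6.** *There is a fixed family of at most $e^d$ tests such that every bad point is within $\varepsilon^2$ of a point where one of them fires.*

*Proof.* The first three tests have $\delta=\varepsilon^2$. By (2), condition (9) for them reads
$$b(v)-\int(e^F-1)\,d\mu\ge9d\Lambda=\varepsilon^2N/2.$$

*(B1).* Take $F=\mathbf 1[s>-1]$ and $b=9N$. By (6), the integral is at most $e(e-1)N<5N$, so (9) holds. By (8), the test fires at every point satisfying (B1).

*(B2).* Take
$$F=\varepsilon(\tau_++\varepsilon^2)\,\mathbf 1[s>-\varepsilon],\qquad b(v)=\varepsilon N(\nu(v)+2\varepsilon-10\varepsilon^2).$$
By (4) and (6), the integral is at most
$$Ne^\varepsilon\big(\varepsilon\nu(v)+\varepsilon^2/2+O(\varepsilon^3)\big)\le N\big(\varepsilon\nu(v)+\varepsilon^2+O(\varepsilon^3)\big),$$
which gives (9).

Suppose that (B2) holds at $(y,v)$, and let $q$ be active at $y$. For $y'\in B(y,\delta)$, Jensen's inequality and the Hessian bound show that the average of $(\partial_{v'}s_q(y'))_+$ over $v'\in B(v,\varepsilon^2)$ is at least $(\partial_vs_q(y))_+-\varepsilon^2$. By (8), the average of $\sum_qF$ is therefore at least
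$$\varepsilon(1-9\varepsilon^2)A(y,v)\ge\varepsilon N(\nu(v)+2\varepsilon-9\varepsilon^2).$$
Since $\nu(v')\le\nu(v)+\varepsilon^2/2$, the test fires at $y$.

*(B3).* Take $F=-\varepsilon s_+$ and $b=-\varepsilon(1-2\varepsilon+\varepsilon^2)N$. By (6) and the choice of $H$, the integral is at most
$$-N\Big(\frac{\varepsilon}{1+\varepsilon}-\varepsilon^3\Big)\le-N(\varepsilon-\varepsilon^2-\varepsilon^3),$$
which gives (9).

Let $y$ satisfy (B3). If some point of $B(y,\delta)$ satisfies (B2), the previous test fires there. Otherwise $S$ is $N$-Lipschitz on this ball. Then $S\le(1-2\varepsilon+\varepsilon^2)N$ throughout the ball, and the present test fires at $y$.

*(B4).* For each integer $0\le j\le H/\eta$, take
$$\delta=\varepsilon\eta,\qquad F=M\,\mathbf 1[(j-1)\eta<s<(j+3)\eta],\qquad b=(1+\gamma/3)Md=(M+12\Lambda)d.$$
We have $M\le1/\varepsilon$ because $\gamma\ge\sqrt\varepsilon$. The integral is at most $4e\eta Ne^M\le11\varepsilon^3N\le d$. Since $\log(1/(\delta\varepsilon^7))=M+11\Lambda$, condition (9) holds.

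If (B4) holds at $y$, choose $j=\lfloor\theta/\eta\rfloor$. By (8), the average of $\sum_qF$ is at least $M(1-9\varepsilon^2)(1+\gamma/2)d\ge b$, so this test fires at $y$.

In all, there are at most $4+2d/\eta\le e^d$ tests. ∎

Let $\mathcal B$ be the closure of the set of bad points, and let $U=\{x:\operatorname{dist}(x,\mathcal B)<1/\varepsilon\}$. The next lemma takes the place of a union bound over all inputs.

**Lemma 7 (Small clusters).** *With probability at least $1-d^{-d}$, every connected component of $U$ has diameter at most $1800\,\varepsilon^{-4}\log^2d$. Moreover, each fixed $x$ lies in $U$ with probability at most $e^{-d}$.*

*Proof.* Put $r=\varepsilon^{-4}$ and choose $\ell=2^J\in[5\log d,10\log d)$. Identify $1,\dots,\ell$, in order, with the leaves of a complete binary tree. Let $h(i,j)$ be the height of the lowest common ancestor of $i$ and $j$. Call $(y_1,\dots,y_\ell)$ *admissible* if $|y_1|\le d^4$ and
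$$r\,4^{h(i,j)}\le|y_i-y_j|\le16r\,4^{h(i,j)}\qquad(i\ne j).$$
In particular, $|y_i-y_j|\ge r(i-j)^2$.

Normalize volume in $\mathbb R^d$ so that the unit ball has volume one. Since $\sum_{i<\ell}h(i,i+1)\le2\ell$, the set of admissible tuples has volume at most
$$d^{4d}(256r)^{d\ell}.\tag{10}$$

*Step 1: a large component produces admissible tuples.* Let $\rho_h=9r4^h$, and suppose that a component $C$ has diameter greater than $2\rho_J$. By connectedness, for every $x\in C$ and $h\le J$ there is $x'\in C$ with $|x-x'|=\rho_h$.

Define the list $L_0(x)=(x)$, and let $L_h(x)$ be $L_{h-1}(x)$ followed by $L_{h-1}(x')$. Each of these two halves lies within $\rho_h/3$ of its first point. Distances between the halves therefore lie in $[3r4^h,15r4^h]$. By periodicity, we may take $L_J(x_1)=(x_1,\dots,x_\ell)$ with $x_1\in[0,d^3)^d$. Every tuple obtained by moving each $x_i$ by at most $r$ is then admissible.

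By Lemma 6, some test $X_i$, of scale $\delta_i$, fires within $2/\varepsilon$ of $x_i$. Apply Jensen's inequality on the product of the corresponding balls. This gives
$$\int\exp\sum_iX_i(y_i,v_i)\;dy\,dv\ge\prod_i(\delta_i\varepsilon^2)^d,\tag{11}$$
where the integral is over all admissible tuples and all $v_i\in B(0,1+\varepsilon^2)$.

*Step 2: the tests are nearly independent.* Fix the tests, an admissible tuple and the vectors $v_i$. We claim that
$$\mathbb E\exp\sum_iX_i(y_i,v_i)\le e^{d\ell}\prod_i(\delta_i\varepsilon^7)^d.\tag{12}$$
Write $W_i=W(y_i)$ and $\tau_i=\partial_{v_i}s_q(y_i)$, and let $F_i$ be the contribution of a site $q$ to $X_i$. The union of the $W_i$ lies over a region of diameter less than $d^3$. By (2) and (9), it suffices to prove $\int\Phi\,d\mu\le d\ell$, where
$$\Phi=e^{\sum_iF_i}-1-\sum_i(e^{F_i}-1).$$

The function $\Phi$ vanishes at sites that lie in at most one $W_i$. Otherwise, let $i<j$ be the first and last indices for which the site lies in the corresponding set, and put $k=j-i$. Then
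$$\Phi\le e^{\sum_lF_l}+k\le2\sum_{l=i}^j\mathbf 1_{W_l}\,e^{2k(1+|\tau_l|)/\varepsilon}.$$
By (4) and (6),
$$\int_{W_l}e^{4k(1+|\tau_l|)/\varepsilon}\,d\mu\le2eNe^{36k^2/\varepsilon^2}.$$
By (7), $\mu(W_i\cap W_j)\le e^3Ne^{-k^2/(2\varepsilon^3)}$. The Cauchy–Schwarz inequality now gives
$$\int\Phi\,d\mu\le22\,\ell N\sum_{k\ge1}(k+1)\exp\Big(\frac{18k^2}{\varepsilon^2}-\frac{k^2}{4\varepsilon^3}\Big)\le d\ell,$$
which proves (12).

*Step 3: counting.* There are at most $e^{d\ell}$ choices of tests. By (10), (12) and Markov's inequality, the probability that (11) holds for any of them is at most
$$d^{4d}\Big(e\cdot e\cdot256r\cdot\frac2{\varepsilon^2}\cdot\varepsilon^7\Big)^{d\ell}=d^{4d}(512e^2\varepsilon)^{d\ell}\le d^{4d}e^{-d\ell}\le d^{-d}.$$
Since $2\rho_J=18r\ell^2\le1800\,r\log^2d$, the first claim follows.

If a fixed $x$ lies in $U$, then for some test the integral of $e^X$ over $B(x,3/\varepsilon)\times B(0,1+\varepsilon^2)$ is at least $(\delta\varepsilon^2)^d$. By (9) and Markov's inequality, this has probability at most $(6e\varepsilon^4)^d\le e^{-d}$. ∎

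### 5.3 Repair

*Proof of Theorem 5.* Condition on the event in the first claim of Lemma 7. Fix $0<m\le(1-2\varepsilon)N$. For $x\notin\mathcal B$ we have $S(x)\ge m$, so there is a unique $\theta(x)\ge0$ for which
$$K_0(x)=\frac1m\sum_q\big(s_q(x)-\theta(x)\big)_+\,\delta_{z_q}$$
is a probability measure. Here $\delta_z$ denotes the point mass at $z$.

Suppose that the segment $[x,y]$ avoids $\mathcal B$, and assume by symmetry that $\theta(y)\ge\theta(x)$. Total variation is at most the sum of the increases of the weights. Since (B2) fails along the segment,
$$\begin{aligned}\mathrm{TV}(K_0(x),K_0(y))&\le\frac1m\sum_q\big(s_q(y)_+-s_q(x)_+\big)_+\\&\le\frac1m\int_0^1A\big(x+\lambda(y-x),\,y-x\big)\,d\lambda\\&\le\frac Nm\big(\nu(y-x)+2\varepsilon|y-x|\big).\end{aligned}\tag{13}$$

Choose one point in each component of $U$, and let $c(x)$ be the point chosen in the component of $x$. Put $\chi(x)=(1-\varepsilon\operatorname{dist}(x,\mathcal B))_+$ and
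$$K_m(x)=(1-\chi(x))K_0(x)+\chi(x)\,\delta_{c(x)}.$$
This is defined everywhere, since $\chi=1$ on $\mathcal B$ and $\chi=0$ outside $U$. Active sites satisfy $V(z_q-x)<H$. By Lemma 7, also $V(c(x)-x)\le|c(x)-x|^2/2\le H$. Thus all queries lie in the required set.

We claim that, for all $x,y$,
$$\mathrm{TV}(K_m(x),K_m(y))\le\frac Nm\big(\nu(y-x)+2\varepsilon|y-x|\big)+\varepsilon|y-x|.\tag{14}$$
First fix $x$ and let $y$ be sufficiently close to it. If $x\in U$, then $c(y)=c(x)$, because the components are open.

- If $x\in\mathcal B$, the distance is at most $1-\chi(y)\le\varepsilon|y-x|$.
- If $x\notin\mathcal B$, the distance is at most $\mathrm{TV}(K_0(x),K_0(y))+|\chi(x)-\chi(y)|$, and (13) applies. This includes the case $x\notin U$, where $\chi(x)=0$.

By compactness, any segment can be divided into finitely many pieces whose endpoints satisfy (14). The right side is additive along a segment, so (14) holds for all pairs.

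For (a), let $K=K_m$ with $m=(1-2\varepsilon)N$. Since (B1) fails outside $\mathcal B$, there are at most $10N+1\le200d\Lambda/\varepsilon^2$ queries. The stated inequality follows from (14) and $\nu(v)\le|v|/2$.

For (c), let $K'=K_m$ with $m=\gamma\eta d/3$. At $x\notin\mathcal B$, at most $m/\eta=\gamma d/3$ sites have depth above $\theta(x)+\eta$. Since (B4) fails, at most $(1+\gamma/2)d$ other sites receive positive weight. Together with $c(x)$, this makes at most $(1+\gamma)d$ queries. The constant in (14) is at most $N/m+\varepsilon\le\varepsilon^{-6-36/\gamma}\le\varepsilon^{-42/\gamma}$.

For (b), fix $x$ and a Borel set $E$. Let $P=\Pr[x+T\in E]$ and $S_E=\sum_{z_q\in E}s_q(x)_+$. Before conditioning, (2) and (6) give $\log\mathbb Ee^{\varepsilon S_E}\le NP\varepsilon/(1-\varepsilon)$. Hence
$$\Pr[S_E>(P+2\varepsilon)N]\le e^{-\varepsilon^2N/2}\le e^{-d}.$$
Outside this event, and if $x\notin U$, we have $K(x)(E)\le S_E/m\le P+5\varepsilon$. Apply this to the preimages under $f$ of all subsets of $\mathcal Y$, and use the second claim of Lemma 7. Conditioning at most doubles the total failure probability $(2^{|\mathcal Y|}+1)e^{-d}$. ∎

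## 6 Exact Fairness with Linearly Many Queries

### 6.1 Laplace and Other Log-Concave Distributions

The Laplace density $g(t)\propto e^{-2D(t)}$ and the Gaussian density of Yeom and Fredrikson are log-concave, and their Theorems 3 and 5 show that these densities are fair. The next theorem applies to both.

**Theorem 8 (Log-concave smoothing).** *Let $0<\beta\le1$ and $d\ge d_0(\beta)$. Let $D$ be any norm, and let $T$ have a log-concave density that is fair under $D$. Let $\tilde g$ be the law of $(1+\beta)(T+\beta G)$, where $G\sim\mathcal N(0,\operatorname{Cov}T)$ is independent of $T$. Then there is a random rule $K$ with $O(\beta^{-4}\log(2/\beta)\,d)$ queries such that:*

1. *For every realization of $K$ and every $f$, the model $h_{f,K}$ is individually fair under $D$.*
2. *For every fixed $f$ and $x$, we have $\mathrm{TV}(h_{f,K}(x),h_{f,\tilde g}(x))\le\beta$ with probability at least $1-2^{|\mathcal Y|+2}e^{-d}$.*

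*If $T$ is Gaussian, then $G$ can be omitted and $O(\beta^{-2}\log(2/\beta)\,d)$ queries suffice.*

*Proof.* Choose linear coordinates in which $\beta G$ is standard Gaussian, and let $g$ be the density of $T+\beta G$. It is smooth and log-concave, with covariance at most $\kappa^2I$ for $\kappa=2/\beta$. It also satisfies
$$-\nabla^2\log g(t)=I-\operatorname{Cov}(T\mid T+\beta G=t)\preceq I.$$
If $T$ is Gaussian, instead choose coordinates with $\operatorname{Cov}T=I$, let $g$ be the density of $T$, and put $\kappa=1$. Translating all queries by a fixed vector, we may assume in either case that $g$ has its mode at zero.

Convexity gives $V(t/2)\le V(t)/2$, so $\int e^{V/2}g\le2^d$. For $H=2d$, the probability in the hypothesis of Theorem 5 is therefore at most $2(2/e)^d$. We may assume $\varepsilon_0\le1/18$, and we apply that theorem with $\varepsilon=\varepsilon_0\beta/\kappa$ and $\gamma=1$.

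Convolution does not increase total variation, so $g$ is fair under $D$. Fatou's lemma gives $\nu(v)=\frac12\int|\partial_vg|\le D(v)$, and Lemma 2 gives $|v|\le\sqrt{12}\,\kappa D(v)$. Hence
$$\nu(v)+5\varepsilon|v|\le(1+\beta)D(v).$$
Dilating the rule by $1+\beta$ gives both claims. ∎

### 6.2 Gaussian Distribution

For Gaussian noise, the construction also controls the distance of every query from the input. This gives the upper bounds that correspond to Section 4.

**Theorem 9 (Query threshold).** *There is a universal constant $C$ such that the following hold for every $p\in[1,\infty]$.*

1. *If $0<\gamma\le1$, $d\ge d_0(\gamma)$ and $n\ge(1+\gamma)d$, then*
$$R_p(d,n)\le(2/\gamma)^{C/\gamma}R_p^G(d).$$
2. *If $\alpha\ge C$, $d\ge d_0(\alpha)$ and $n\ge\alpha d$, then*
$$R_p(d,n)\le\Big(1+C\sqrt{\tfrac{\log\alpha}{\alpha}}\Big)R_p^G(d).$$

*Proof.* Apply Theorem 5 with $V(t)=|t|^2/2$ and $H=(d+d^{2/3})/2$. The variable $2(V(T)+\zeta)$ is chi-squared with $d+2$ degrees of freedom, so the condition on $H$ holds for large $d$. Both rules have radius $(1+o(1))\sqrt d$, and $\nu(v)=|v|/\sqrt{2\pi}$.

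Suppose that such a rule has Euclidean Lipschitz constant $L$ in total variation. Since $|v|\le d^{\max(0,\,1/2-1/p)}\|v\|_p$, dilating it by $Ld^{\max(0,\,1/2-1/p)}$ makes it fair under $\|\cdot\|_p$. Its radius becomes $(1+o(1))\sqrt{2\pi}\,L\,R_p^G(d)$.

For the first claim, use $K'$ with $\varepsilon=\varepsilon_0\gamma^2$, so that $L=\varepsilon^{-42/\gamma}$. For the second, use $K$ with $\varepsilon=10\sqrt{\log\alpha/\alpha}$. Then $200\,\varepsilon^{-2}\log(1/\varepsilon)\le\alpha$ and $L=1/\sqrt{2\pi}+5\varepsilon$. ∎

Combining this with Theorems 1, 3 and 4 gives the following summary.

**Corollary 10.** *Fix $p$, and let $n=n(d)$ with $d\to\infty$. The ratio $R_p(d,n)/R_p(d,\infty)$ is infinite if $n\le d$, and it is bounded for large $d$ if $\liminf n/d>1$. For $p\ge2$ it tends to $1$ if $n/d\to\infty$. For $p=2$ it tends to $1$ only in that case.*

## 7 Practical Implementation

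The rule is drawn once and serves every model, including models chosen after the rule is known. Its fairness guarantee has no additive error and no failure probability. Only its agreement with the ideal smoothed model is probabilistic.

The construction is not computationally efficient. One period contains $d^{O(d)}$ sites, the repair uses the components of the bad set, and the constants are large. We do not know whether $O(d)$ query points with these guarantees can be found in polynomial time. We also do not determine the optimal radius with exactly $d+1$ queries for $p>1$, or the optimal constant for $p<2$, where a factor $\sqrt{6/\pi}$ remains. Finally, Theorem 1 does not cover procedures that choose their queries adaptively.
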